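\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Throughput Optimality for Data-Intensive Service Delivery with Monotone Hop Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Data-intensive services merge live data with cached objects, so their control couples computation, caching and communication. The main theorem of Cai, Llorca, Tulino and Molisch (arXiv:2205.01944) states that their policy DI-DCNC is throughput optimal under any fixed database placement. We show that this statement needs one correction, and we give a short proof of the corrected statement. The correction concerns the hop counts that determine scheduling priority. With the printed rule, under which a merged pair inherits the count of its live packet, a network with two clients and Bernoulli arrivals is unstable at an interior rate. With any rule under which counts increase along every dependency, such as giving a pair the largest count of its inputs, we prove rate stability on the whole stability region, boundary included. We assume that arrivals have long-run rates and that interrupted work is resumed. The stability proof is deterministic and consists of two estimates: a summation by parts for the virtual queues, and a one-slot comparison of unfinished work with the virtual queues.
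\end{abstract}
\begin{IEEEkeywords}
Distributed cloud, caching, network control, throughput optimality, nearest-to-origin scheduling, rate stability.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

\IEEEPARstart{S}{ervices} such as augmented reality pass a user's live data through a chain of functions, each of which also needs an object stored somewhere in the network. A controller has to decide where each function runs, which cache supplies its object, how the data travel, and which packets are served first.

Cai, Llorca, Tulino and Molisch \cite{cai} proposed the policy DI-DCNC for this problem. It sends each request along a route that is cheapest when virtual queues are used as prices, and it serves packets in increasing order of hop count. Their main result \cite[Theorem~2]{cai} asserts that, for a fixed database placement, the policy keeps the actual queues rate stable at every rate interior to the stability region. This result also supplies the sufficiency half of their description of that region \cite[Theorem~1]{cai}.\footnote{All statements about \cite{cai} refer to the arXiv version of May 2022.}

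Our aim is a simpler proof. However, \emph{the theorem is false exactly as printed}, because of the hop count that \cite[Section~4.3]{cai} assigns to a merged pair of packets. We give a counterexample and correct that convention. We then prove the theorem for all the networks, services and placements of \cite{cai}, and for more rates and arrival processes.

\subsection{Related Works}

\subsubsection{Virtual Queues and Hop-Count Scheduling}

The design originates with Sinha and Modiano \cite{umw}, who combined quadratic Lyapunov drift \cite{te,neely} with Gamarnik's analysis of nearest-to-origin scheduling \cite{gamarnik}. Zhang et al.\ \cite{ucnc} extended it to service chains, and \cite{cai} added cached inputs. The closest work we know is by Li et al.\ \cite{li}. They prove rate stability of a policy of the same type, for interior rates and bounded i.i.d.\ arrivals. Their model includes general service graphs and wireless interference, which we do not treat.

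These proofs share one plan. An expected drift is compared with that of a randomized policy. The result is converted to almost sure stability of the virtual queues, and then to a load bound on every time interval. Finally, busy periods are analyzed by induction on the hop count. In addition, \cite{cai} needs a multi-slot drift and renewal theory for Markov-modulated arrivals, and \cite{li} needs separate lemmas for the packets waiting at merge points and for the arrivals to the actual queues. We keep the quadratic function and the induction on hop counts, and dispense with the other steps. An induction that passes through merge points already appears in \cite{li}, and we do not claim that idea.

\subsubsection{Sample-Path Stability and Instability}

For single-hop systems, max-weight policies are known to be rate stable on every arrival trace with a feasible long-run rate \cite{ab,rbm}; see also \cite[Section~4.9]{neely}. Lemma~\ref{lem:virtual} is a result of this kind with a direct proof. Charging a server with work that has not yet reached it is a standard device for multiclass networks \cite{dw}. Our counterexample adapts the instability mechanism of Lu and Kumar \cite{lk} and of Rybko and Stolyar \cite{rs}, and its proof is a slotted form of the virtual station argument \cite{dvv}.

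\subsection{Our Contributions}

\begin{enumerate}
\item We prove that DI-DCNC with monotone hop counts is throughput optimal under fixed placement (Theorem~\ref{thm:main}). The stability argument consists of two short deterministic lemmas and quotes no stability theorem. It covers i.i.d.\ arrivals, Markov-modulated arrivals and boundary rates at once.
\item We compare each virtual queue with the unfinished work \emph{assigned} to its node or link, wherever the packets currently are. This quantity does not increase when packets move or merge. Hence internal arrivals and waiting queues need no analysis.
\item We show that DI-DCNC with the printed counting rule is not throughput optimal (Proposition~\ref{prop:counter}).
\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:region} recall the model and its stability region. Section~\ref{sec:control} describes the policy and states the main results, and Section~\ref{sec:end} concludes. The appendices contain the proofs.

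\section{System Model}\label{sec:model}

The model is that of \cite{cai}, with work measured in slots.

\subsection{Cache-Enabled Network Model}

The network is a finite directed graph $(\mathcal V,\mathcal E)$ operating in slots $t=0,1,\dots$. An \emph{interface} $e\in\mathcal V\cup\mathcal E$ is a node, which processes, or a link, which transmits. It has capacity $C_e>0$ per slot. We divide all work at $e$ by $C_e$, so every interface can do one unit of work per slot. A fixed placement $x$ specifies the set $\mathcal V(k)$ of nodes that cache database $k$.

Vectors are indexed by interfaces and compared componentwise. The norm is Euclidean, and $\bm 1$ is the all-ones vector.

\subsection{Data-Intensive Service Model}

A service is a chain of functions $m=1,\dots,M-1$. For each unit of stage $m$ live data, function $m$ uses $\zeta_m$ units of static data from database $k_m$ and $r_m$ units of computation. It outputs $\xi_m$ units of stage $m+1$ live data. One initial packet therefore yields $\Xi_m=\xi_1\cdots\xi_{m-1}$ units at stage $m$.

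\subsection{Client Model}

There are finitely many clients $c$, each with a source $s$, a destination $d$ and a service. In slot $t$, client $c$ issues $a^{(c)}(t)$ requests. A request consists of one live packet at $s$ and its own copies of the static objects it needs, which are created at the chosen caches on arrival. We assume only that, almost surely,
\begin{equation}\label{eq:lln}
\frac1t\sum_{\tau<t}a^{(c)}(\tau)\to\lambda^{(c)}<\infty\qquad\text{for every }c.
\end{equation}
By the strong law of large numbers, this includes the i.i.d.\ and the ergodic Markov-modulated arrivals of \cite{cai}.

\subsection{Queuing System}

Each link has a transmission queue. Each node has a waiting queue for packets whose partners have not arrived, and a processing queue for \emph{pairs}, that is, live packets together with their static inputs. The system starts empty. Let $R(t)$ be the number of packets in all these queues at the start of slot $t$.

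A \emph{task} is the transmission of one packet over one link, or the processing of one pair at one node. Its \emph{size} is the positive amount of work it requires. Its \emph{predecessors} are the tasks of the same request that produce or carry its inputs. An unfinished task is \emph{ready} in slot $t$ if its request arrived, and all its predecessors were finished, before slot $t$. Only ready tasks can be served.

Work done on an unfinished task is retained for later slots. Some such convention is implicit in the stability region of \cite{cai}, which treats all capacity as usable.

\section{Policy Space and Stability Region}\label{sec:region}

\subsection{Policy Space}

An \emph{admissible policy} assigns to each request a live flow for every stage and a static flow for every function. These flows are conserved except at the source, at the destination, at the caches, and where function $m$ consumes and produces them in the proportions $1:\zeta_m:\xi_m$. They may split and may contain cycles. Any schedule within the capacities is allowed.

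An \emph{efficient route} (ER) $\sigma$ consists of
\begin{itemize}
\item processing nodes $\theta_1,\dots,\theta_{M-1}$, with $\theta_0=s$ and $\theta_M=d$;
\item a simple live path from $\theta_{m-1}$ to $\theta_m$ for each stage $m$;
\item a simple static path from a node of $\mathcal V(k_m)$ to $\theta_m$ for each function $m$.
\end{itemize}
Paths may have length zero. These are the ERs that \cite{cai} describes in an augmented layered graph. The set $\mathcal F_c$ of ERs of client $c$ is finite, and we assume it is nonempty.

The load vector $\bm\rho^{(c,\sigma)}$ is the sum over $m$ of the following contributions: $\Xi_mr_m/C_e$ at the node $e=\theta_m$, $\Xi_m/C_e$ on each link $e$ of the $m$th live path, and $\Xi_m\zeta_m/C_e$ on each link $e$ of the $m$th static path. A request sent along $\sigma$ generates a finite family of tasks, determined by $(c,\sigma)$, whose sizes at $e$ add up to $\rho_e^{(c,\sigma)}$. Fractional amounts of data are carried by packets of fractional size.

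\subsection{Network Stability Region}

\begin{definition}
The actual queues are \emph{rate stable} if $R(t)/t\to0$ almost surely. The stability region $\Lambda(x)$ consists of the rates $\bm\lambda=(\lambda^{(c)})$ at which some admissible policy achieves this.
\end{definition}

Let $\mathcal P_c$ be the convex hull of $\{\bm\rho^{(c,\sigma)}:\sigma\in\mathcal F_c\}$.

\begin{theorem}\label{thm:region}
Fix a placement $x$ and arrivals satisfying \eqref{eq:lln}. Then $\bm\lambda\in\Lambda(x)$ if and only if
\begin{equation}\label{eq:feasible}
\sum_c\lambda^{(c)}\bm y^{(c)}\le\bm 1\quad\text{for some }\bm y^{(c)}\in\mathcal P_c .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:necessity} proves necessity. Appendix~\ref{app:main} shows that \eqref{eq:feasible} implies rate stability under DI-DCNC with the max rule defined below, which is an admissible policy.
\end{IEEEproof}

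Writing $\bm y^{(c)}=\sum_\sigma\mathbb P_c(\sigma)\bm\rho^{(c,\sigma)}$ turns \eqref{eq:feasible} into the inequalities of \cite[Theorem~1]{cai}. That statement speaks of the interior of $\Lambda(x)$, but its non-strict inequalities describe the whole closed region.

\section{Multi-Pipeline Flow Control}\label{sec:control}

\subsection{Virtual System}

Let $\bm b(t)$ be the total load of the requests arriving in slot $t$. The normalized virtual queues are
\begin{equation}\label{eq:Q}
\bm Q(0)=\bm 0,\qquad \bm Q(t+1)=[\bm Q(t)+\bm b(t)-\bm 1]^+ .
\end{equation}

\subsection{Virtual Network Decisions}

DI-DCNC sends the requests that client $c$ issues in slot $t$ along an ER
\begin{equation}\label{eq:route}
\sigma_c(t)\in\arg\min_{\sigma\in\mathcal F_c}\ \langle\bm Q(t),\bm\rho^{(c,\sigma)}\rangle ,
\end{equation}
so that $\bm b(t)=\sum_ca^{(c)}(t)\bm\rho^{(c,\sigma_c(t))}$. The inner product in \eqref{eq:route} is exactly the ER weight of \cite{cai}. How a minimizer is computed, and which one is chosen, play no role here.

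\subsection{Actual Network Decisions}

In every slot, each interface serves its ready tasks one at a time in increasing order of \emph{hop count}, until its capacity is used up or no ready task remains. Among equal counts, a task that has already been started goes first. Other ties are arbitrary.

A new packet has count $0$. A transmission task has the count of its packet, and the packets leaving any task have that task's count plus one. It remains to define the count of a processing task, that is, of a pair:
\begin{itemize}
\item under the \emph{live rule} of \cite[Section~4.3]{cai}, it is the count of the live input;
\item under the \emph{max rule}, it is the largest count of an input.
\end{itemize}

\begin{definition}
A \emph{counting rule} assigns a nonnegative integer to each task in the family of each $(c,\sigma)$. It is \emph{monotone} on an ER if every task has a larger count than each of its predecessors.
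\end{definition}

The max rule is monotone on every ER. So is the live rule if new live packets start from count $|\mathcal V|$ instead of $0$, since a static path has fewer than $|\mathcal V|$ links. The unmodified live rule is monotone on those ERs in which no static input reaches its function with a larger count than the live input.

\subsection{Performance Analysis}

\subsubsection{Throughput}

\begin{theorem}\label{thm:main}
Fix a placement $x$ and arrivals satisfying \eqref{eq:lln} with $\bm\lambda\in\Lambda(x)$. If the counting rule is monotone on every selected ER, then the actual queues are rate stable under DI-DCNC. In particular, this always holds with the max rule.
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:necessity} gives \eqref{eq:feasible}. Apply Lemmas~\ref{lem:virtual} and~\ref{lem:actual} of Appendix~\ref{app:main} to each sample path on which \eqref{eq:lln} holds.
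\end{IEEEproof}

\subsubsection{Discussions on the Hop Count}

The hypothesis on the counting rule cannot be dropped.

\begin{proposition}\label{prop:counter}
There is a network with two single-function clients and i.i.d.\ Bernoulli arrivals, with $\bm\lambda$ interior to $\Lambda(x)$, in which DI-DCNC with the live rule satisfies $\liminf_{t\to\infty}R(t)/t\ge1/400$ almost surely.
\end{proposition}

\begin{IEEEproof}
The network is constructed in Appendix~\ref{app:counter}.
\end{IEEEproof}

The gap in \cite{cai} lies in the induction of its Appendix~B.2. There, the work of count $\kappa$ that reaches an interface is attributed to new requests, or to packets of smaller count in the transmission and processing queues. This omits live packets released from waiting queues. Under the live rule, their release can depend on static packets whose count exceeds $\kappa$.

\section{Conclusions}\label{sec:end}

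Under fixed placement and monotone hop counts, DI-DCNC is rate stable whenever the arrivals have a long-run rate in the stability region. Minimum-weight routing keeps the virtual queues sublinear, and monotone priorities transfer this bound to the unfinished work. The printed counting rule can fail. Either the max rule or an offset of $|\mathcal V|$ in the live counts repairs it, with no change to routing or cache selection.

\appendices

\section{Necessity of the Route-based Characterization}\label{app:necessity}

This is the usual averaging argument; compare \cite{ucnc} and \cite[Lemma~1]{li}. We use flow decomposition \cite[Chapter~3]{amo}: a nonnegative flow carrying given supplies to given demands is a nonnegative combination of cycles and of simple paths from the supplies to the demands.

\emph{A completed request of client $c$ has consumed a load that dominates a point of $\mathcal P_c$.} This is immediate for an ER. In general, divide the stage $m$ live flow by $\Xi_m$ and the static flow by $\Xi_m\zeta_m$. Decompose these unit flows and discard the cycles. Starting from $s$, draw each live path in proportion to its weight, among the paths that begin where the previous one ended. Draw each static path in the same way, among those that end at the processing node so obtained. By conservation, each path is drawn with probability equal to its weight. The result is a random ER whose expected load is at most the load consumed.

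Let $D^{(c)}(t)$ count the requests of client $c$ completed before slot $t$. By convexity and the capacity constraints, there are $\bm y^{(c)}(t)\in\mathcal P_c$ with
\[
\sum_cD^{(c)}(t)\,\bm y^{(c)}(t)\le t\bm 1 .
\]
Every uncompleted request has a packet in some queue. So $D^{(c)}(t)/t\to\lambda^{(c)}$ on any sample path with \eqref{eq:lln} and $R(t)=o(t)$. Divide by $t$ and pass to a subsequence along which every $\bm y^{(c)}(t)$ converges in the compact set $\mathcal P_c$. This gives \eqref{eq:feasible}. \hfill$\blacksquare$

\section{Throughput Optimality with Monotone Counts}\label{app:main}

Fix a sample path. We use the elementary fact that the running maximum of a nonnegative $o(t)$ sequence is $o(t)$.

\subsection{Stability of Virtual Queues}

\begin{lemma}\label{lem:virtual}
Under \eqref{eq:lln}, \eqref{eq:feasible} and \eqref{eq:route}, $\|\bm Q(t)\|=o(t)$.
\end{lemma}

\begin{IEEEproof}
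Put $\bm z(t)=\sum_c(a^{(c)}(t)-\lambda^{(c)})\bm y^{(c)}$ and $\bm Z(t)=\sum_{\tau<t}\bm z(\tau)$. The minimum in \eqref{eq:route} is at most $\langle\bm Q(t),\bm y^{(c)}\rangle$. Together with \eqref{eq:feasible} and $\bm Q(t)\ge\bm 0$, this gives
\[
\langle\bm Q(t),\bm b(t)-\bm 1\rangle\le\langle\bm Q(t),\bm z(t)\rangle .
\]
Let $g(t)=\|\bm b(t)-\bm 1\|$. Squaring \eqref{eq:Q} and summing over slots,
\[
\|\bm Q(t)\|^2\le\sum_{\tau<t}g(\tau)^2+2\sum_{\tau<t}\langle\bm Q(\tau),\bm z(\tau)\rangle .
\]
Since $\bm Q(0)=\bm 0$, summation by parts turns the last sum into
\[
\sum_{\tau<t}\big\langle\bm Q(\tau+1)-\bm Q(\tau),\ \bm Z(t)-\bm Z(\tau+1)\big\rangle .
\]
Also $\|\bm Q(\tau+1)-\bm Q(\tau)\|\le g(\tau)$ by \eqref{eq:Q}. Therefore
\[
\|\bm Q(t)\|^2\le\Big(\max_{\tau<t}g(\tau)+4\max_{\tau\le t}\|\bm Z(\tau)\|\Big)\sum_{\tau<t}g(\tau).
\]
By \eqref{eq:lln}, $\|\bm Z(t)\|=o(t)$ and $a^{(c)}(t)=o(t)$. As $g(t)$ is at most a constant times $1+\sum_ca^{(c)}(t)$, the first factor is $o(t)$ and the second is $O(t)$.
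\end{IEEEproof}

\subsection{Stability of Actual Queues}

\begin{lemma}\label{lem:actual}
If the counting rule is monotone on every selected ER and $\|\bm Q(t)\|=o(t)$, then $R(t)=o(t)$.
\end{lemma}

\begin{IEEEproof}
At the start of slot $t$, consider the unfinished tasks of count at most $\kappa$ of all earlier requests, \emph{whether ready or not}. Let $N_\kappa(t)$ be their number, so that $N_{-1}=0$. Let $W_{e,\kappa}(t)$ be the remaining work of those assigned to $e$, and let $\rho_{\max}$ be the largest entry of any load vector. We claim that
\begin{equation}\label{eq:key}
W_{e,\kappa}(t)-Q_e(t)\le1+\rho_{\max}\max_{\tau\le t}N_{\kappa-1}(\tau).
\end{equation}
This holds at $t=0$. To pass from $t$ to $t+1$, use $Q_e(t+1)\ge Q_e(t)+b_e(t)-1$ and distinguish two cases.

(i) \emph{Interface $e$ spends all of slot $t$ on counts at most $\kappa$.} Then $W_{e,\kappa}(t+1)\le W_{e,\kappa}(t)+b_e(t)-1$, so the left side of \eqref{eq:key} does not increase.

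(ii) \emph{It does not.} By the priority rule, $e$ then finishes all its ready tasks of count at most $\kappa$. So a task contributing to $W_{e,\kappa}(t+1)$ either belongs to a request of slot $t$, or had an unfinished predecessor at the start of slot $t$. By monotonicity that predecessor has count at most $\kappa-1$, so tasks of the second kind belong to at most $N_{\kappa-1}(t)$ requests. Hence
\[
W_{e,\kappa}(t+1)\le b_e(t)+\rho_{\max}N_{\kappa-1}(t).
\]
Since $b_e(t)\le Q_e(t+1)+1$, this proves \eqref{eq:key}.

Let $\delta>0$ be the smallest task size. Each interface has at most one partly served task of each count, so
\begin{equation}\label{eq:count}
N_\kappa(t)\le\sum_e\big(W_{e,\kappa}(t)/\delta+\kappa+1\big).
\end{equation}
By \eqref{eq:key} and \eqref{eq:count}, $N_{\kappa-1}(t)=o(t)$ implies $N_\kappa(t)=o(t)$. Only finitely many counts occur, so the total number of unfinished tasks is $o(t)$. Every packet in a transmission, processing or waiting queue is an input of an unfinished task, and a task has boundedly many inputs. Thus $R(t)=o(t)$.
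\end{IEEEproof}

\begin{remark}[Service Conventions]
The tie rule is used only in \eqref{eq:count}. It is unnecessary if task sizes are rational, because remaining work is then always a multiple of a fixed $\delta>0$. If service is nonpreemptive, include in $W_{e,\kappa}$ the remaining work of the task in service at $e$, whatever its count. Case (i) then consists of the slots spent entirely on work included in $W_{e,\kappa}(t)$. The bounds in case (ii) and in \eqref{eq:key} increase by $\rho_{\max}$, and the rest is unchanged.
\end{remark}

\section{Instability under the Live Rule}\label{app:counter}

This appendix is not used in the proofs of Theorems~\ref{thm:region} and~\ref{thm:main}.

\subsection{The Network}

Take a directed triangle and a path leading into it:
\[
p\to u\to v\to p,\qquad w_6\to w_5\to\dots\to w_1\to u .
\]
Node $p$ has capacity $1$, and every other node has capacity $10^{-3}$. Link $(u,v)$ has capacity $2$, and every other link has capacity $1000$. All packets carry one unit of data. There are two clients with independent Bernoulli arrivals. Each has one function, with $r=\zeta=1$, and its own database.
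\begin{center}
\begin{tabular}{ccccc}
\hline
Client & $s=d$ & Only cache & $\xi$ & Rate\\
\hline
1 & $p$ & $w_6$ & $1$ & $0.8$\\
2 & $v$ & $p$ & $100$ & $0.01$\\
\hline
\end{tabular}
\end{center}
Processing every request at $p$ uses $0.81<1$ units per slot at $p$, $0.8+1<2$ on $(u,v)$, and at most $1$ on every other link. By Theorem~\ref{thm:region}, $\bm\lambda$ is interior to $\Lambda(x)$.

We prove instability for \emph{every} choice of ERs. Call a request \emph{regular} if its processing node is $p$. Live packets cannot reach the nodes $w_j$, so all other requests are processed at $u$ or $v$. At most $0.002\,t$ of those are completed before slot $t$.

Call the $100$ outputs of a regular client~2 request \emph{heavy}. They follow the path $p\to u\to v$. The live rule gives two strict priorities.
\begin{itemize}
\item At $p$, pairs of client~1 (count $0$) precede pairs of client~2 (count $1$).
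\item On $(u,v)$, heavy packets (count $3$) precede static packets of client~1 (count $6$).
\end{itemize}
Both persist if replication at a cache is counted as a hop. No task at $p$ or on a link is ever partly served.

Each node finishes at most one task per slot. Counting forwarded, produced and new packets, at most $2+100+1=103$ packets join the queue of $(v,p)$ per slot, and so at most $103+100+2$ join that of $(p,u)$. Every packet therefore crosses these two links in the first slot in which it is ready.

\subsection{Growth of the Backlog}

Call a slot \emph{blocked} if some heavy packet that is ready at $(u,v)$ is not sent in it. No static packet of client~1 crosses $(u,v)$ in a blocked slot. Among the slots before $t$, let $B(t)$ count the blocked ones, $A_c(t)$ the arrivals of client $c$, and $D_c(t)$ its completed regular requests.

An unblocked slot in which a heavy packet crosses $(u,v)$ carries the last heavy packet of some request, since the outputs of a request become ready together. There are at most $A_2(t)$ such slots. The link carries two packets per slot, so
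\begin{equation}\label{eq:D2}
50\,D_2(t)\le B(t)+A_2(t).
\end{equation}

Now take a maximal run of blocked slots, beginning at slot $\tau$. Slot $\tau-1$ is not blocked, so the heavy packets ready in slot $\tau$ crossed $(p,u)$ in slot $\tau-1$ and were produced in slot $\tau-2$. Distinct runs are thus started by distinct requests of client~2. Moreover, by the priority at $p$, no pair of client~1 was ready there in slot $\tau-2$.

Consider a pair of client~1 processed at $p$ during this run. If its static packet crossed $(u,v)$ in slot $j$, the pair became ready in slot $j+2$. Hence $j\ge\tau-3$. Slot $j$ is unblocked and precedes the processing of the pair, so $j\le\tau-1$. At most six packets cross $(u,v)$ in these three slots. Thus $p$ processes at most six pairs of client~1 per run, and at most one in each unblocked slot:
\begin{equation}\label{eq:D1}
D_1(t)\le t-B(t)+6A_2(t).
\end{equation}

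Adding \eqref{eq:D2} and \eqref{eq:D1} gives $D_1(t)+50D_2(t)\le t+7A_2(t)$. Give weight $1$ to each request of client~1 and weight $50$ to each request of client~2. The completed requests that are not regular have total weight at most $0.1\,t$. Every uncompleted request has a queued packet, so almost surely
\begin{align*}
50\,R(t)&\ge A_1(t)+50A_2(t)-\big(t+7A_2(t)\big)-0.1\,t\\
&=(0.8+0.43-1.1)\,t+o(t)=0.13\,t+o(t).
\end{align*}
Since $0.13/50>1/400$, Proposition~\ref{prop:counter} follows. \hfill$\blacksquare$

\end{document}
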